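# The Collapse of Wide Deep Gaussian Processes: A Finite-Width Perspective

Claude

*Autonomous unpublished manuscript*

## Abstract

A theorem of Pleiss and Cunningham says that a Deep Gaussian Process (Deep GP) becomes a single-layer Gaussian process when its layers are made infinitely wide, one after another. We give a short proof for their whole class of covariance functions, at any depth. It rests on one finite-width estimate, the $O(1/H)$ variance of an average of $H$ independent terms. It needs no infinite-dimensional spectral measure, no strong law of large numbers, and no characteristic functions.

The proof also shows that the published statement needs a correction: under its hypotheses, the limit may fail to exist. The limit exists exactly when the prior covariances converge, and it is then Gaussian. Existence is automatic for isotropic and additive covariances. Under a mild continuity condition, the same estimate lets all layers grow at once, as Pleiss and Cunningham conjectured.

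## 1 Introduction

Random neural networks approach Gaussian processes (**GP**) as they widen [10, 11, 12]. Pleiss and Cunningham [14, Thm. 1] found the same behavior in **Deep GP** [4], whose layers are already Gaussian processes. A Deep GP is generally not a sum over hidden units, so the central limit theorem does not apply. They show instead that the covariance of each layer, given the previous one, becomes deterministic.

Their argument takes place at infinite width. It builds a spectral measure on an infinite product space by Kolmogorov extension. At each frequency it applies the strong law for non-identically distributed variables, and it then carries these almost-sure limits through the spectral integral. A characterization of Gaussianity by Jensen's inequality and Lévy's continuity theorem finish the proof. Yet the conclusion concerns only distributions, which raises a question: *does the limiting covariance have to be constructed at all?*

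It does not. We compare the random covariance at width $H$ with a deterministic matrix *at the same width*. The error is small uniformly in the frequency, so it can simply be integrated. The complete proof consists of Lemmas 1 and 2 and the induction in Theorem 1.

The remaining sections are complements. Section 4 shows that the hypotheses of [14] allow the prior covariance to oscillate forever. The existence condition in our Theorem 1 is therefore unavoidable, and we verify it for symmetric covariances. Section 5 treats other ways of sending the widths to infinity.

## 2 Setup

### 2.1 Related Work

**Wide neural networks.** Neal [12] treated one hidden layer. Lee et al. [10] widen deep networks layer by layer, and Matthews et al. [11] widen all layers together. Novak et al. [13] and Hanin [7] obtain Gaussian limits from concentration of the conditional covariance, using the weak law and variance bounds respectively. We follow that general plan. Their covariances are averages of one fixed function over the units, so their results do not cover the class studied here. We take the square-root coupling in Lemma 2 from Basteri and Trevisan [3].

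**Wide Deep GP.** Agrawal et al. [1] analyze the Deep GP that arise from networks with bottlenecks. For isotropic covariances, Aitchison et al. [2] observe that the Gram matrix of a layer is Wishart, with variance of order $1/H$. This is the closest precursor of Lemma 1. The general covariance class, and the idea of averaging over units at a fixed frequency, are due to [14]. We know of no other proof at that level of generality.

**Limits in depth.** Dunlop et al. [6] and Kozdoba and Mannor [9] fix the width and let the depth grow. In this paper the depth is fixed.

### 2.2 Model and Assumptions

Consider a Deep GP $f_L\circ\mathbf f_{L-1}\circ\cdots\circ\mathbf f_1$ with independent layers. Layer $\ell$ has $H_\ell$ i.i.d. coordinates with law $\mathcal{GP}[0,k_\ell]$, and $H_L=1$. As in [14], the inputs range over a countable set, so convergence in distribution means convergence of all finite marginals. The first covariance function $k_1$ is arbitrary.

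**Assumption 1.** For each $\ell\ge2$ and each $H$, the covariance function $k=k_\ell$ on $\mathbb R^H$ has the form

$$
k(\mathbf z,\mathbf z')=\int\rho(S)\,d\mu_H(\boldsymbol\xi,\boldsymbol\xi'),
\qquad
S=\frac1H\sum_{i=1}^H\phi(z_i\xi_i-z_i'\xi_i').
\tag{1}
$$

Here $\rho$ is bounded and continuous, and $\phi$ is Borel and polynomially bounded. The signed measure $\mu_H$ is supported on $([-C,C]^2)^H$ and has total variation at most $B$. The data $\rho,\phi,B,C$ may depend on the layer, but not on $H$.

These are Assumptions 1 and 2 of [14], with two requirements removed: the $\mu_H$ need be neither positive definite nor consistent. (A complex $\mu_H$ can be replaced by its real part.) We take $B$ and $C$ to be uniform in $H$, as does the proof in [14], which integrates against a single finite measure on $([-C,C]^2)^\infty$. Appendix B shows that neither uniformity can be dropped.

**Notation.** Fix inputs $\mathbf x_1,\dots,\mathbf x_N$, and let $K_1$ be their Gram matrix under $k_1$. For a matrix $F$ with $N$ rows, write $k(F)$ for the Gram matrix of those rows. The values $F_\ell\in\mathbb R^{N\times H_\ell}$ of the layers can be realized as

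$$
F_\ell=K_\ell^{1/2}G_\ell,\qquad K_{\ell+1}=k_{\ell+1}(F_\ell),
\tag{2}
$$

where the $G_\ell$ are independent matrices of i.i.d. standard Gaussians.

Let $\|\cdot\|$ denote the largest absolute entry. Eq. (1) gives $|k|\le B\sup|\rho|$. Hence, for some $R$ independent of the widths, every $K_\ell$ lies in the compact convex set

$$
\mathcal P=\{K\in\mathbb R^{N\times N}:\ K\succeq0,\ \|K\|\le R\}.
$$

### 2.3 A Finite-Width Perspective on the Conditional Covariance

Fix $K\in\mathcal P$ and an $N\times H$ standard Gaussian matrix $G$. Let $\mathbf z,\mathbf z'$ be rows $a,b$ of $K^{1/2}G$. Replacing $S$ by its mean in Eq. (1) defines a deterministic matrix:

$$
T_H(K)_{ab}=\int\rho(\mathbb ES)\,d\mu_H .
$$

**Lemma 1.** *Under Assumption 1,*

$$
\delta_H:=\sup_{K\in\mathcal P}\ \mathbb E\,\big\|k(K^{1/2}G)-T_H(K)\big\|\longrightarrow0
\quad\text{as }H\to\infty.
$$

*Proof.* Fix $a,b$ and a frequency $(\boldsymbol\xi,\boldsymbol\xi')$. The $H$ variables $z_i\xi_i-z_i'\xi_i'$ are independent centered Gaussians of variance at most $4C^2R$. Since $\phi$ is polynomially bounded, their images under $\phi$ have second moments at most $M^2$, where $M$ depends only on $\phi,C,R$. Thus

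$$
|\mathbb ES|\le M,\qquad \operatorname{Var}S\le M^2/H .
$$

Given $\varepsilon>0$, choose $\eta\in(0,1]$ such that $|\rho(s)-\rho(m)|\le\varepsilon$ whenever $|m|\le M$ and $|s-m|\le\eta$. With $A=2\sup|\rho|/\eta^2$, we have

$$
|\rho(s)-\rho(m)|\le\varepsilon+A(s-m)^2
\qquad\text{for all } s\in\mathbb R,\ |m|\le M.
\tag{3}
$$

Put $s=S$ and $m=\mathbb ES$, take expectations, and integrate over the frequency:

$$
\mathbb E\,|k(\mathbf z,\mathbf z')-T_H(K)_{ab}|
\le\int\mathbb E\,|\rho(S)-\rho(\mathbb ES)|\,d|\mu_H|
\le B\Big(\varepsilon+\frac{AM^2}{H}\Big).
$$

Summing over the entries gives $\limsup_H\delta_H\le N^2B\varepsilon$, and $\varepsilon$ was arbitrary. ∎

Inequality (3) is the classical device from the proof of Korovkin's approximation theorem [8].

## 3 Wide Deep GP Have Gaussian Limits

A conditionally Gaussian matrix is nearly Gaussian once its covariance is nearly deterministic, whether or not that covariance converges.

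**Lemma 2.** *Let $K^{(n)}$ be random elements of $\mathcal P$ with means $\Sigma^{(n)}$. Suppose that $\mathbb E\|K^{(n)}-T^{(n)}\|\to0$ for some deterministic matrices $T^{(n)}$. Then*

$$
\Sigma^{(n)}-T^{(n)}\to0
\qquad\text{and}\qquad
\mathbb E\|K^{(n)}-\Sigma^{(n)}\|\to0 .
$$

*If $G$ is a standard Gaussian matrix of fixed size, then $(K^{(n)})^{1/2}G$ converges in distribution if and only if $\Sigma^{(n)}$ converges. The limit has i.i.d. columns with law $\mathcal N(0,\lim\Sigma^{(n)})$.*

*Proof.* The first two claims follow from $\|\Sigma^{(n)}-T^{(n)}\|\le\mathbb E\|K^{(n)}-T^{(n)}\|$ and the triangle inequality. The matrix square root is uniformly continuous on $\mathcal P$, so

$$
(K^{(n)})^{1/2}G-(\Sigma^{(n)})^{1/2}G\to0\quad\text{in probability}.
$$

If $\Sigma^{(n)}\to\Sigma$, the limit is therefore $\Sigma^{1/2}G$. Otherwise $\Sigma^{(n)}$ has two distinct limit points in $\mathcal P$, and these give distinct limit laws. ∎

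**The sequential limit.** We widen one layer at a time, as in [10]. Set $\mathbf h_1=\mathbf f_1$. Let $\mathbf h_{\ell+1}$ be the limit in distribution of $\mathbf f_{\ell+1}\circ\mathbf h_\ell$ as $H_\ell\to\infty$, with $H_{\ell+1}$ fixed and $\mathbf f_{\ell+1}$ independent of $\mathbf h_\ell$. The *sequential limit* is $h_L$. This is the limit computed in [14] by induction from the two-layer case. Section 5 compares it with the iterated limit of the output laws.

**Theorem 1** ([14, Thm. 1], with the existence of the limit made precise). *Let a zero-mean Deep GP of any depth satisfy Assumption 1. At each stage, $\mathbf h_{\ell+1}$ exists if and only if the prior covariance of $\mathbf f_{\ell+1}\circ\mathbf h_\ell$ converges pointwise. Its coordinates are then i.i.d. zero-mean GP with the limiting covariance.*

*In particular, the sequential limit is a single-layer GP whenever it exists. The same statements hold along subsequences of the widths, and along suitable subsequences the limit always exists.*

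*Proof.* Suppose that $\mathbf h_\ell$ has i.i.d. zero-mean GP coordinates, whose Gram matrix $\bar K_\ell\in\mathcal P$ does not depend on the widths. This is true for $\ell=1$.

On the chosen inputs, $\mathbf f_{\ell+1}\circ\mathbf h_\ell$ has the law of $K^{1/2}G_{\ell+1}$, where $K=k_{\ell+1}(\bar K_\ell^{1/2}G_\ell)$. Each of its coordinates has prior covariance $\mathbb EK$. Lemma 1 gives $\mathbb E\|K-T_{H_\ell}(\bar K_\ell)\|\to0$. By Lemma 2, the marginal converges exactly when $\mathbb EK$ does, and its limit has i.i.d. centered Gaussian columns with covariance

$$
\bar K_{\ell+1}=\lim_{H_\ell\to\infty}\mathbb EK=\lim_{H_\ell\to\infty}T_{H_\ell}(\bar K_\ell)\in\mathcal P .
\tag{4}
$$

The inputs were arbitrary, so this completes the induction.

The argument is unchanged along subsequences. At each stage the covariances are bounded and there are countably many pairs of inputs, so a diagonal argument gives a subsequence on which all of them converge. ∎

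## 4 Symmetry Makes the Limit Exist

The statement in [14] asserts convergence with no condition on the covariances. To examine this, let $Z\sim\mathcal N(0,1)$ and write the mean of $S$ explicitly:

$$
\mathbb ES=\frac1H\sum_{i=1}^Hg(v_i),\qquad
g(v)=\mathbb E\,\phi(\sqrt v\,Z),\qquad
v_i=\xi_i^2K_{aa}-2\xi_i\xi_i'K_{ab}+\xi_i'^2K_{bb}.
\tag{5}
$$

The strong law used in [14] gives $S-\mathbb ES\to0$. It does not make the averages in Eq. (5) converge, and they need not.

**Example (no limit).** Take $L=2$ and

$$
k_1(x,x')=e^{-(x-x')^2},\qquad
k_2(\mathbf z,\mathbf z')=\exp\Big(-\frac1H\sum_{i=1}^H\lambda_i(z_i-z_i')^2\Big).
\tag{6}
$$

The second covariance has the form (1), with $\rho(s)=e^{-|s|}$, $\phi(t)=t^2$, and $\mu_H$ the unit mass at $\xi_i=\xi_i'=\sqrt{\lambda_i}$. The first is the case $H=\lambda_1=1$.

Let $\lambda_i=1$ if $4^n\le i<2\cdot4^n$ for some integer $n\ge0$, and let $\lambda_i=0$ otherwise. The $\mu_H$ are consistent, positive definite probability measures with $C=1$, so every hypothesis of [14] holds.

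For two inputs $x\ne x'$, put $v=2-2k_1(x,x')>0$. Then $T_H(K_1)_{12}=e^{-vp_H}$, where $p_H=\frac1H\sum_{i\le H}\lambda_i$. Along $H=4^n-1$ we have $p_H=1/3$, while along $H=2\cdot4^n-1$ we have $p_H\to2/3$. By Eq. (4), *this Deep GP has two different Gaussian limit points, and so does not converge.*

The example relies on treating the hidden units unequally. Call the measures $\mu_H$ *symmetric* if they are consistent and each is invariant under permutations of the pairs $(\xi_i,\xi_i')$. This covers both families singled out in [14]. For isotropic covariances, $\mu_H$ is the unit mass at $\xi_i=\xi_i'=1$. For additive covariances, it can be taken to be the image of one measure on $[-C,C]^2$ under the map that repeats a pair $H$ times.

**Proposition 1.** *Under Assumption 1, if the $\mu_H$ are symmetric, then $T_H$ converges uniformly on $\mathcal P$. If this holds in every layer $\ell\ge2$, the sequential limit exists and is a GP.*

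*Proof.* We use the second-moment computation from de Finetti's law of large numbers [5]. Let $H<H'$, and let $m_H,m_{H'}$ be the averages in Eq. (5). Then $m_H-m_{H'}=\sum_{i\le H'}c_i\,g(v_i)$, where $\sum c_i=0$ and $\sum c_i^2=1/H-1/H'$. Since $|\mu_{H'}|$ is permutation invariant and $|g(v_i)|\le M$,

$$
\int(m_H-m_{H'})^2\,d|\mu_{H'}|
=\Big(\frac1H-\frac1{H'}\Big)\int\big(g(v_1)^2-g(v_1)g(v_2)\big)\,d|\mu_{H'}|
\le\frac{2BM^2}{H}.
$$

By consistency, both $T_H$ and $T_{H'}$ are integrals against $\mu_{H'}$. Inequality (3) therefore gives

$$
\|T_H(K)-T_{H'}(K)\|\le B\big(\varepsilon+2AM^2/H\big).
$$

Thus $T_H$ is uniformly Cauchy, and the limits in Eq. (4) exist. ∎

## 5 All Layers Can Grow at Once

Pleiss and Cunningham [14, Sec. 2.1] expected their result to extend to simultaneous growth of the widths. Because Lemma 1 is uniform in $K$, this requires only continuity of the maps $T_H$.

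**Theorem 2.** *Let Assumption 1 hold, with $\phi$ continuous at $0$ in layers $3,\dots,L$. Take any sequence of widths with $\min_{\ell<L}H_\ell\to\infty$. The Deep GP converges in distribution if and only if its prior covariance converges pointwise, and the limit is then a zero-mean GP. If the spectral measures of every layer are symmetric, it converges to the sequential limit.*

*Proof.* Consider a layer in which $\phi$ is continuous at $0$. Dominated convergence shows that $g$ is continuous on $[0,\infty)$: use $g(v)=\mathbb E\phi(\sqrt vZ)$ at $v=0$, and $g(v)=(2\pi v)^{-1/2}\int\phi(t)e^{-t^2/(2v)}dt$ at $v>0$.

Moving $K$ by $\eta$ moves each $v_i$ by at most $4C^2\eta$. Moreover, $g$ is uniformly continuous on $[0,4C^2R]$, and $\rho$ is uniformly continuous on $[-M,M]$. By Eq. (5), all the maps $T_H$ of this layer share a bounded modulus of continuity $\omega$ on $\mathcal P$.

Put $\Sigma_\ell=\mathbb EK_\ell$. Conditioning on $K_\ell$ in Eq. (2) and applying Lemma 1 gives

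$$
\mathbb E\|K_{\ell+1}-T_{H_\ell}(\Sigma_\ell)\|
\le\delta_{H_\ell}+\mathbb E\,\omega(\|K_\ell-\Sigma_\ell\|).
$$

For $\ell=1$ the last term is absent, because $K_1=\Sigma_1$. By induction and Lemma 2, the left side and $\mathbb E\|K_{\ell+1}-\Sigma_{\ell+1}\|$ tend to zero for every $\ell<L$. Applying Lemma 2 to $F_L=K_L^{1/2}G_L$ proves the first claim.

Lemma 2 also gives $\Sigma_{\ell+1}-T_{H_\ell}(\Sigma_\ell)\to0$. In the symmetric case, Proposition 1 and the common modulus then give $\Sigma_\ell\to\bar K_\ell$ by induction. ∎

One can also read $\lim_{H_{L-1}}\cdots\lim_{H_1}$ as an iterated weak limit of the law of the output $F_L$. For $L=2$ this is the sequential limit by definition. For deeper models the two agree outside one degenerate situation.

**Proposition 2.** *Let Assumption 1 hold, and let the sequential limit exist, possibly along subsequences. Suppose that either*

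1. *$\phi$ is continuous at $0$ in layers $3,\dots,L$; or*
2. *$\bar K_2,\dots,\bar K_{L-1}$ are nonsingular.*

*Then, along the same subsequences, $\lim_{H_{L-1}}\cdots\lim_{H_1}\operatorname{Law}(F_L)=\mathcal N(0,\bar K_L)$.*

The proof is in Appendix A. Under condition 1, any iterated limit that exists is therefore Gaussian, since it can be computed along the subsequences supplied by Theorem 1.

## 6 Discussion

The infinite-width theorem combines two facts. Gaussianity comes from the independence of the hidden units, and needs only a variance bound. Existence of the limit is a property of the deterministic averages in Eq. (5). Separating the two shortens the proof, and shows that consistency of the spectral measures is neither needed for the first nor sufficient for the second.

Theorem 1 holds for every $\phi$ allowed in [14]. Our results on the other modes of convergence are slightly narrower. Theorem 2 assumes continuity at the origin. For the iterated limit of output laws, we make no claim when both conditions of Proposition 2 fail, which requires $L\ge3$, a $\phi$ discontinuous at $0$, and a singular intermediate covariance. In that case the iterated and sequential limits can differ (Appendix A), so the induction in [14] does not determine the iterated limit either.

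## References

[1] D. Agrawal, T. Papamarkou, and J. Hinkle. Wide neural networks with bottlenecks are deep Gaussian processes. *JMLR*, 21(175):1–66, 2020.

[2] L. Aitchison, A. X. Yang, and S. W. Ober. Deep kernel processes. *ICML*, 2021.

[3] A. Basteri and D. Trevisan. Quantitative Gaussian approximation of randomly initialized deep neural networks. *Machine Learning*, 113:6373–6393, 2024.

[4] A. Damianou and N. Lawrence. Deep Gaussian processes. *AISTATS*, 2013.

[5] B. de Finetti. La prévision: ses lois logiques, ses sources subjectives. *Annales de l'Institut Henri Poincaré*, 7:1–68, 1937.

[6] M. M. Dunlop, M. A. Girolami, A. M. Stuart, and A. L. Teckentrup. How deep are deep Gaussian processes? *JMLR*, 19, 2018.

[7] B. Hanin. Random neural networks in the infinite width limit as Gaussian processes. *Annals of Applied Probability*, 33(6A), 2023.

[8] P. P. Korovkin. *Linear Operators and Approximation Theory*. Hindustan Publishing, 1960.

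[9] M. Kozdoba and S. Mannor. How deep are deep GPs, really? A sharp threshold and a non-Gaussian limit for compositional GPs. arXiv:2606.08218, 2026.

[10] J. Lee, Y. Bahri, R. Novak, S. S. Schoenholz, J. Pennington, and J. Sohl-Dickstein. Deep neural networks as Gaussian processes. *ICLR*, 2018.

[11] A. G. de G. Matthews, J. Hron, M. Rowland, R. E. Turner, and Z. Ghahramani. Gaussian process behaviour in wide deep neural networks. *ICLR*, 2018.

[12] R. M. Neal. *Bayesian Learning for Neural Networks*. Springer, 1996.

[13] R. Novak, L. Xiao, J. Lee, Y. Bahri, G. Yang, J. Hron, D. A. Abolafia, J. Pennington, and J. Sohl-Dickstein. Bayesian deep convolutional networks with many channels are Gaussian processes. *ICLR*, 2019.

[14] G. Pleiss and J. P. Cunningham. The limitations of large width in neural networks: A deep Gaussian process perspective. *NeurIPS*, 2021. arXiv:2106.06529.

## A Proof of Proposition 2

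Fix a bounded continuous $\psi:\mathbb R^N\to\mathbb R$. Define bounded functions on $\mathcal P$ by

$$
u_L(K)=\mathbb E\,\psi(K^{1/2}G_L),\qquad
u_\ell(K)=\mathbb E\,u_{\ell+1}\big(k_{\ell+1}(K^{1/2}G_\ell)\big).
$$

Then $\mathbb E\psi(F_L)=u_1(\bar K_1)$, and $u_{\ell+1}$ does not depend on $H_1,\dots,H_\ell$. By Lemma 1 and Eq. (4), $k_{\ell+1}(\bar K_\ell^{1/2}G_\ell)\to\bar K_{\ell+1}$ in probability. Hence

$$
\lim_{H_\ell}u_\ell(\bar K_\ell)=u_{\ell+1}(\bar K_{\ell+1}),
$$

provided that $u_{\ell+1}$ is continuous at $\bar K_{\ell+1}$. Chaining these identities proves the proposition. The function $u_L$ is continuous by bounded convergence, so it remains to treat $u_\ell$ for $2\le\ell<L$, at fixed widths.

**Under condition 1.** Let $\mathbf Z\sim\mathcal N(0,I_N)$. We claim that $\mathbf w\mapsto\phi(\mathbf w^\top\mathbf Z)$ is continuous from $\mathbb R^N$ to $L^1$. At $\mathbf w=0$ this follows by dominated convergence.

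Now let $|\mathbf w_0|=r>0$. For $r/2\le|\mathbf w|\le2r$, the density of $\mathbf w^\top\mathbf Z$ is at most four times that of $\nu=\mathcal N(0,4r^2)$. Approximate $\phi$ in $L^1(\nu)$ by bounded continuous functions. Near $\mathbf w_0$, this expresses our map as a uniform limit of continuous maps, which proves the claim.

The $i$th summand of $S$ has this form, with $\mathbf Z$ the $i$th column of $G_\ell$ and $\mathbf w=K^{1/2}(\xi_i\mathbf e_a-\xi_i'\mathbf e_b)$. At each frequency, $S$ is therefore $L^1$-continuous in $K$. So is $\rho(S)$, since $\rho$ is bounded and continuous. Bounded convergence in the frequency gives the same for $k_{\ell+1}(K^{1/2}G_\ell)$. Continuity of $u_{\ell+1}$ on $\mathcal P$ thus implies continuity of $u_\ell$, and downward induction finishes this case.

**Under condition 2.** Near the nonsingular matrix $\bar K_\ell$, the value $u_\ell(K)$ is the integral of a fixed bounded Borel function against the density of $\mathcal N(0,K)^{\otimes H_\ell}$. This density is continuous in $K$, and is locally dominated by a multiple of a fixed Gaussian density. Dominated convergence gives continuity at $\bar K_\ell$. ∎

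**The two limits can differ when both conditions fail.** Take $k_1,k_2$ from Eq. (6), with $\lambda_1=1$ and all other $\lambda_i=0$. Add a third layer with covariance

$$
k_3(\mathbf z,\mathbf z')=\frac1H\sum_{i=1}^H\mathbf 1\{z_i=z_i'\}.
$$

This has the form (1), with $\phi=\mathbf 1_{\{0\}}$, $\rho$ the identity on $[0,1]$, and all frequencies equal to $1$.

Take two distinct inputs. At any finite widths $K_2$ is almost surely nonsingular, so $K_3=I$ and the output has law exactly $\mathcal N(0,I)$. In the sequential limit, however, $\bar K_2$ is the all-ones matrix, and hence so is $\bar K_3$.

## B Why the Bounds in Assumption 1 Must Be Uniform

Take $L=2$ and $k_1$ as in Eq. (6). Let $\lambda_i=i$ when $i\in\{1,2,4,8,\dots\}$, and let $\lambda_i=0$ otherwise. We use the widths $H=2^n$, and write $Z,Z_0,Z_1,\dots$ for independent standard Gaussians. In both examples below the $\mu_H$ are consistent and positive definite, and each one is finite and compactly supported.

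**Growing support.** Use $k_2$ from Eq. (6), for which $B=1$. Let $x\ne x'$ and $v=2-2k_1(x,x')$. Given the hidden layer, the difference of the two outputs is centered Gaussian, with a variance distributed as

$$
V_n=2-2\exp\Big(-v\sum_{j=0}^n2^{-j}Z_j^2\Big).
$$

**Growing total variation.** Let $\phi=\cos$, and let $\rho$ be the identity on $[-1,1]$. Put $\mu_H=\sum_{i\le H}\lambda_i\,\nu_i\otimes\nu_i$, where $\nu_i$ is the unit mass at $\mathbf e_i$ minus the unit mass at $-\mathbf e_i$. Then $C=1$, and

$$
k_2(\mathbf z,\mathbf z')=\frac4H\sum_{i=1}^H\lambda_i\sin z_i\,\sin z_i'.
$$

Given the hidden layer, a single output is centered Gaussian, with a variance distributed as $V_n=4\sum_{j=0}^n2^{-j}\sin^2Z_j$.

In each case $V_n$ converges to a bounded, nonconstant random variable $V$. The limit law is that of $\sqrt V\,Z$. Its fourth moment is $3\,\mathbb EV^2>3(\mathbb EV)^2$, so it is not Gaussian.
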